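# The Timescale Separation Required by Newton-Based Smoothed Functional Algorithms on Strongly Convex Costs

Claude

*Autonomous unpublished manuscript*

The Newton-based smoothed functional (SF) algorithms of Bhatnagar [2007] update a Hessian average, a gradient average, and the parameter with step-sizes $b(n)$, $c(n)$, and $a(n)$. Their analysis requires both $b(n)/c(n)$ and $c(n)/a(n)$ to diverge. In this article, we determine how far this requirement can be relaxed for strongly convex costs of condition number $\kappa$ that are observed through conditionally unbiased samples. Let the two ratios have finite positive limits $\rho$ and $\gamma$. We show that the limiting differential equation converges from every initial state if $\rho\le2$ or $\gamma\ge\kappa^{1/2-1/\rho}$. The algorithms then converge almost surely to the minimizer of the smoothed cost, provided their projection step acts only finitely often.

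Our main result is a matching lower bound. For each fixed $\rho>2$ and all large $\kappa$, we construct a smooth, strongly convex cost in two variables for which a separation $\gamma$ of order $\kappa^{1/2-1/\rho}$ is insufficient. With a small spread parameter and exponentially distributed cost samples, the iterates stay away from the minimizer with positive probability, whatever the initial state. The worst-case separation is therefore $\Theta(\kappa^{1/2-1/\rho})$, with constants that depend on $\rho$.

**Additional Key Words and Phrases:** Smoothed functional algorithms, Newton-based algorithms, timescale separation, lower bounds, simulation optimization

## 1. INTRODUCTION

Stochastic approximation (Robbins and Monro [1951]) can minimize a cost that is known only through simulation, as long as its gradient can be estimated. Kiefer and Wolfowitz [1952] used coordinate differences for this purpose. The SF scheme of Katkovnik and Kulchitsky [1972] and the simultaneous perturbation scheme of Spall [1992] perturb all coordinates at once, and need only one or two simulations per update. Newton-based versions of the latter, which also estimate the Hessian, appear in Spall [2000] and Bhatnagar [2005]. For recent Hessian estimators, see Pachal et al. [2026].

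In Bhatnagar [2007], Gaussian SF estimates of the Hessian were derived and used in two algorithms, N-SF1 and N-SF2. These average the Hessian on the fastest timescale, average the gradient on an intermediate one, and move the parameter on the slowest. In Ghoshdastidar et al. [2014], the two averages share a step-size, but the parameter remains infinitely slower. In actual runs, the separation can be modest. The first experiment of Bhatnagar [2007] has $b(n)/c(n)=n^{1/12}$, which stays below $2.2$ during its 12,000 updates. This raises the question of how much separation is really needed.

There is also work on coupled recursions with proportional step-sizes. Shen and Chen [2022] give sufficient conditions for convergence. They assume Lipschitz bounds on the tracked quantities and their derivatives, which here involve third and fourth derivatives of the cost. For Adam, which scales an averaged gradient using averaged squared gradients, Belotto da Silva and Gazeau [2020] and Barakat and Bianchi [2021] obtain a Liapunov function when the second average is not too fast relative to the first. Among negative results, Reddi et al. [2018] show that Adam can fail to converge, and Lessard et al. [2016] exhibit a cycle of the constant step-size heavy-ball method on a strongly convex function. Neither example involves an average of true Hessians.

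In this article, we let $b(n)/c(n)\to\rho$ and $c(n)/a(n)\to\gamma$, and consider strongly convex costs of condition number $\kappa$. For fixed $\rho$, we show that the critical value of $\gamma$ for global convergence of the limiting ordinary differential equation (ODE) is

$$
\gamma^*(\kappa,\rho)=
\begin{cases}
0,&\rho\le2,\\
\Theta\big(\kappa^{1/2-1/\rho}\big)\ \text{ as }\kappa\to\infty,&\rho>2.
\end{cases}
$$

Thus, among schedules with finite ratios, a fast Hessian average is what creates the need for a slow parameter.

The case $\rho\le2$ adapts the Liapunov function used for Adam in the works above. To the best of our knowledge, both bounds for $\rho>2$ are new. The upper bound has constant one and does not depend on the dimension or on higher derivatives. The lower bound holds in dimension two and persists under simulation noise. It also applies to the Jacobi variants implemented in Bhatnagar [2007].

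Section 2 gives the framework and assumptions, and Section 3 recalls the algorithms. Section 4 states the results and describes the example. Section 5 concludes. All proofs are in the Appendix.

## 2. FRAMEWORK

Let $J:\mathbb R^N\to\mathbb R$ be the expected cost, and let $C\subset\mathbb R^N$ be compact and convex. We use Euclidean norms (Frobenius norms for matrices), and $\preceq$ denotes the positive semidefinite order.

**Assumption (B1).** $J$ is twice continuously differentiable, and $I\preceq\nabla^2J\preceq\kappa I$ on $\mathbb R^N$.

**Assumption (B2).** Given the past, a simulation at parameter $\vartheta$ returns a cost sample with mean $J(\vartheta)$ and second moment at most a constant times $1+\|\vartheta\|^4$.

In the Markov framework of Bhatnagar [2007], (B2) corresponds to a transition kernel that does not depend on the current state. The failure that we exhibit is therefore unrelated to slow mixing.

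The Hessian estimate is made positive definite by a map $P$ on symmetric matrices.

**Assumption (B3).** $P$ is locally Lipschitz, $P(Y)\succeq p_0I$ for some $p_0>0$, and $P(Y)=Y$ whenever $Y\succeq I/2$.

For example, $P$ may raise all eigenvalues below $0.1$ to $0.1$.

**Assumption (B4).** The step-sizes are positive and deterministic, and

$$
\sum_n c(n)=\infty,\qquad \sum_n c(n)^2<\infty,\qquad
\frac{b(n)}{c(n)}\to\rho\in(0,\infty),\qquad
\frac{c(n)}{a(n)}\to\gamma\in(0,\infty).
$$

Assumption (A4) of Bhatnagar [2007] corresponds to $\rho=\gamma=\infty$.

For a spread parameter $\beta>0$, let $J_\beta(\theta)=E[J(\theta+\beta\eta)]$, where $\eta$ is standard normal. This function is smooth and satisfies (B1). Denote its minimizer by $\theta_\beta$. Since $J\le J_\beta\le J+\kappa N\beta^2/2$, the point $\theta_\beta$ lies within $\beta\sqrt{\kappa N}$ of the minimizer of $J$.

## 3. THE ALGORITHMS

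We consider one simulation epoch per parameter update, which is the case $L=1$ of Bhatnagar [2007]. At step $n$, draw an independent standard normal vector $\eta=\eta(n)$, and let $h^\pm$ be cost samples at $\theta(n)\pm\beta\eta$. The estimates are

$$
\begin{aligned}
\text{N-SF1:}\quad&\hat g(n)=\frac{\eta}{\beta}\,h^+,
&\hat H(n)&=\frac{\eta\eta^T-I}{\beta^2}\,h^+,\\
\text{N-SF2:}\quad&\hat g(n)=\frac{\eta}{2\beta}(h^+-h^-),
&\hat H(n)&=\frac{\eta\eta^T-I}{2\beta^2}(h^++h^-).
\end{aligned}
$$

By Gaussian integration by parts, their conditional means are $\nabla J_\beta(\theta(n))$ and $\nabla^2J_\beta(\theta(n))$. The updates are

$$
\begin{aligned}
Y(n+1)&=Y(n)+b(n)\big(\mathcal D\hat H(n)-Y(n)\big),\\
Z(n+1)&=Z(n)+c(n)\big(\hat g(n)-Z(n)\big),\\
\theta(n+1)&=\Gamma\big(\theta(n)-a(n)P(Y(n))^{-1}Z(n)\big).
\end{aligned}\tag{1}
$$

Here $\Gamma$ is the projection onto $C$, and $\mathcal D$ is the identity map. We call $s=(\theta,Z,Y)$ the *state*. The recursion starts at an index $n_0$, from a state with $\theta\in C$. We say that $\Gamma$ *acts* when its argument is outside $C$.

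The ODE associated with (1) is

$$
\dot\theta=-\gamma^{-1}P(Y)^{-1}Z,\qquad
\dot Z=\nabla f(\theta)-Z,\qquad
\dot Y=\rho\big(\mathcal D\nabla^2f(\theta)-Y\big),\tag{2}
$$

with $f=J_\beta$. We study (2) for any smooth $f$ satisfying (B1). Its vector field is locally Lipschitz and grows at most linearly, so it generates a flow $\Phi_t$. Its only equilibrium is $s^*=(\theta_f,0,\mathcal D\nabla^2f(\theta_f))$, where $\theta_f$ minimizes $f$.

### 3.1 The Jacobi Variants

In the Jacobi variants, $Y$ is diagonal and $\mathcal D$ deletes off-diagonal entries. Put $\nu=1$ for the full algorithms and $\nu=N$ for the Jacobi variants. In both cases,

$$
H\preceq\nu\,\mathcal DH\qquad\text{for all }H\succeq0.\tag{3}
$$

## 4. THE REQUIRED SEPARATION

### 4.1 Main Results

Both theorems apply to N-SF1, N-SF2, and their Jacobi variants.

**THEOREM 4.1.** *Assume (B1)–(B4), let $\beta>0$, and suppose that*

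$$
\rho\le2\qquad\text{or}\qquad\gamma\ge\nu\,\kappa^{1/2-1/\rho}.\tag{4}
$$

*(i) Almost surely on the event that $\Gamma$ acts finitely often, $\theta(n)\to\theta_\beta$.*

*(ii) Fix an initial state, and let $C$ contain a sufficiently large ball about the origin. Then $\Pr(\theta(n)\to\theta_\beta)\to1$ as $n_0\to\infty$. If the state is instead reset to its initial value whenever $\Gamma$ would act, then $\theta(n)\to\theta_\beta$ almost surely for every $n_0$.*

**THEOREM 4.2.** *For every $\rho>2$, there are constants $k_\rho$ and $\gamma_\rho$ with the following property. For every $\gamma\ge\gamma_\rho$, there exist $\beta_0>0$ and a smooth $J:\mathbb R^2\to[1,\infty)$ that satisfies (B1) with*

$$
\kappa=k_\rho\,\gamma^{2\rho/(\rho-2)}.
$$

*The functions $J$ and $J_\beta$ are minimized at the origin. If (B2)–(B4) hold, $\beta\le\beta_0$, and $C\supseteq[-2,2]^2$, then:*

*(i) From a nonempty open set of initial states, with probability tending to one as $n_0\to\infty$, $\Gamma$ never acts and $\|\theta(n)\|\ge1/2$ for all $n$.*

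*(ii) Suppose that the cost samples are conditionally independent and exponentially distributed. Then, for every initial state and every $n_0$, there is positive probability that $\Gamma$ acts finitely often and $\liminf_n\|\theta(n)\|\ge1/2$.*

Define $\gamma^*(\kappa,\rho)$ as the supremum of those $\gamma$ for which the full-Hessian ODE (2) has a trajectory not converging to $s^*$, for some $N$ and some smooth $f$ satisfying (B1). Set $\gamma^*=0$ if there is no such $\gamma$.

**COROLLARY 4.3.** *If $\rho\le2$, then $\gamma^*(\kappa,\rho)=0$. If $\rho>2$, there is $k'_\rho>0$ such that, for all sufficiently large $\kappa$,*

$$
k'_\rho\,\kappa^{1/2-1/\rho}\le\gamma^*(\kappa,\rho)\le\kappa^{1/2-1/\rho}.
$$

A local analysis cannot detect this threshold. The linearization of (2) at $s^*$ is a damped oscillator that drives a stable linear filter, so it is stable for all $\gamma$ and $\rho$.

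### 4.2 The Example

Fix $\rho>2$ and a large constant $M$ depending only on $\rho$. For large $\gamma$, set

$$
\ell=\big(M^{2\rho-1}\gamma^\rho\big)^{1/(\rho-2)},\qquad K=M\ell^2,\qquad W=(\log\ell)^2.\tag{5}
$$

Choose three smooth functions on $\mathbb R$, the first two independently of all parameters:

- $\psi$ is convex, vanishes on $(-\infty,0]$, and has $\psi'=1$ on $[1,\infty)$.
- $\chi$ takes values in $[-1,2]$, equals $2$ on $[-1/4,1/4]$, and equals $-1$ outside $(-1/2,1/2)$.
- $\omega$ vanishes on $(-\infty,0]$ and has $0\le\omega''\le1$, with $\omega''=1$ on $[1,W-1]$ and $\omega''=0$ on $[W,\infty)$.

Thus $0\le\psi'\le1$ and $0\le\omega'\le W$. Let $R(x,y)=(-y,x)$ and $\mu=1+4\sup|\chi''|$. Define

$$
\begin{aligned}
G(x,y)&=K^{-1}\omega\big(-K(y+1)\big)+\psi\big(\chi(x)-\ell(y+1)\big),\\
J(\theta)&=1+\frac\mu2\|\theta\|^2+\sum_{j=0}^3G(R^{-j}\theta).
\end{aligned}\tag{6}
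$$

The first term of $G$ is a stiff *wall* along the bottom of the square $[-1,1]^2$. The second is a thin *ramp* near the middle of that side. The sum places a wall and a ramp on each side.

The idea is as follows. Regard $p=-Z/\gamma$ as a momentum and $Y$ as a mass, so that $Y\dot\theta=p$. A particle sliding along a wall has mass of order $\ell^2$ in the normal direction. Crossing the ramp gives it normal momentum of order $\ell/\gamma$. The next wall then captures its old direction of motion, by making the mass in that direction very large.

In the new direction, momentum decays like $e^{-t}$ and mass like $e^{-\rho t}$, so the particle accelerates. It crosses the next side before its mass has decayed to order one if $(\ell/\gamma)^\rho$ is large compared with $\ell^2$. Since $\kappa$ is of order $\ell^2$, this holds when $\gamma$ is a small multiple of $\kappa^{1/2-1/\rho}$. The motion then repeats around the square. Section A.3 proves this.

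The restriction $\beta\le\beta_0$ is a choice of units. Replacing $J$ by $r^2J(\cdot/r)$ and $C$ by $rC$ preserves $\kappa$ and multiplies $\beta_0$ by $r$.

## 5. CONCLUSIONS

We determined the order of the timescale separation that Newton-based SF algorithms need on strongly convex costs when the step-size ratios have finite limits. If the Hessian step-size is at most twice the gradient step-size, no separation is needed. For any larger fixed ratio, the parameter must be slowed by the factor $\kappa^{1/2-1/\rho}$, up to a constant. The example does not contradict results that assume $c(n)/a(n)\to\infty$. It shows that, for $\rho>2$, no universal constant can replace that assumption.

Several questions remain. Our lower-bound constant is not uniform in $\rho$, and we do not know whether the factor $N$ is needed for the Jacobi variants. We have not estimated the failure probability from the usual initialization $Z=0$, $Y=0$. Finally, Theorem 4.1 does not cover nonconvex costs, Markov-dependent samples, or constraints that remain active.

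## APPENDIX: CONVERGENCE AND NONCONVERGENCE ANALYSIS

We first relate the recursions to the ODE. We then prove the upper bound and analyze the example. Throughout, $\varepsilon=1/\gamma$ and $p=-\varepsilon Z$. When $Y\succeq I/2$, the ODE (2) reads

$$
Y\dot\theta=p,\qquad \dot p=-p-\varepsilon\nabla f,\qquad \dot Y=\rho(\mathcal D\nabla^2f-Y).\tag{7}
$$

### A.1 Tracking the ODE

This subsection uses the standard ODE method (see Borkar [2008], Chapters 2 and 4). Let $F$ be the vector field of (2). Let $F_n$ be the same field with $(f,\gamma,\rho)$ replaced by $(J_\beta,c(n)/a(n),b(n)/c(n))$. Before $\Gamma$ is applied, the update (1) equals

$$
s(n)+c(n)\big(F_n(s(n))+\xi(n)\big).
$$

The $\xi(n)$ are martingale differences. Their conditional second moments are uniformly bounded, by (B2), (B4), and compactness of $C$. Put

$$
t_n=\sum_{j<n}c(j),\qquad \Delta_n=\sup_{k\ge i\ge n}\Big\|\sum_{j=i}^kc(j)\xi(j)\Big\|.
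$$

Let $\mathcal F_n$ be the history before $\eta(n)$ is drawn. The martingale convergence theorem and Doob's inequality give

$$
\Delta_n\to0\ \text{ a.s.},\qquad
\Pr(\Delta_n>\zeta\mid\mathcal F_n)=O\Big(\zeta^{-2}\sum_{j\ge n}c(j)^2\Big).\tag{8}
$$

**LEMMA A.1.** *Let $Q$ be a compact set of states, let $T,r>0$, and let $Q'$ be a compact set containing the closed $r$-neighborhood of $\Phi_{[0,T+1]}(Q)$. There is $\zeta>0$ such that, if $s(n)\in Q$ and*

$$
\Delta_n\le\zeta,\qquad \sup_{j\ge n}c(j)\le\zeta,\qquad \sup_{j\ge n}\sup_{Q'}\|F_j-F\|\le\zeta,\tag{9}
$$

*then $\|s(k)-\Phi_{t_k-t_n}(s(n))\|\le r$ for $0\le t_k-t_n\le T+1$, provided $\Gamma$ does not act on these steps. The proviso is automatic if all states in $Q'$ have $\theta\in C$.*

PROOF. Let $\Lambda$ be a Lipschitz constant of $F$ on $Q'$, and let $\delta_k$ be the error at step $k$ before projection. Suppose that the earlier errors are at most $r$. The accumulated noise, field mismatch, and Euler error are each $O(\zeta)$, so

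$$
\delta_k\le O(\zeta)+\Lambda\sum_{j=n}^{k-1}c(j)\delta_j.
$$

Gronwall's inequality gives $\delta_k\le O(\zeta)e^{\Lambda(T+1)}\le r$ for small $\zeta$. In particular, the unprojected update lies in $Q'$. Both claims follow by induction. □

Call a compact set $Q$ *trapping* if for every $s\in Q$ there is $t\ge1$ with $\Phi_t(s)\in\operatorname{int}Q$.

**LEMMA A.2.** *If $Q$ is trapping, then $\Phi_{[0,\infty)}(Q)$ is compact. Let $Q'$ be its closed $r_0$-neighborhood, where $r_0>0$, and suppose that all states in $Q'$ have $\theta\in C$. There is $\zeta>0$ such that $s(n)\in Q$ and (9) imply that $s(k)\in Q'$ for all $k\ge n$, and that $\Gamma$ never acts again.*

PROOF. By continuity and compactness, there are $T$ and $r\in(0,r_0]$ with the following property. For each $s\in Q$, the ball of radius $2r$ about $\Phi_{t(s)}(s)$ lies in $Q$ for some $t(s)\in[1,T]$. Hence $\Phi_{[0,\infty)}(Q)=\Phi_{[0,T]}(Q)$.

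Apply Lemma A.1, with $\zeta\le1$ so small that also $\zeta\sup_{Q'}\|F\|\le r$. At the first $k$ with $t_k-t_n\ge t(s(n))$, we have $s(k)\in Q$. Since (9) also holds at $k$, the argument repeats indefinitely. □

### A.2 The Upper Bound

**PROPOSITION A.3.** *Let $f$ be smooth and satisfy (B1). Under (B3) and (4), $\Phi_t(s)\to s^*$ uniformly for $s$ in compact sets.*

PROOF. If $\rho>2$, put $m=\sqrt{\rho(\rho-2)}$. Since $1+m<\rho$, condition (4) lets us choose $\lambda\in(1/2,1)$ such that, with $\bar\kappa=\kappa/\lambda$,

$$
\alpha:=\varepsilon\nu\,\bar\kappa^{1/2-1/\rho}\,\frac{1+m}{\rho}<1.
$$

If $\rho\le2$, take any $\lambda\in(1/2,1)$. Writing $H(t)=\nabla^2f(\theta(t))$, we have

$$
Y(t)=e^{-\rho t}Y(0)+\rho\int_0^te^{-\rho u}\,\mathcal DH(t-u)\,du.\tag{10}
$$

Thus $Y$ enters the forward invariant set $\{\lambda I\preceq Y\preceq2\kappa I\}$ within a time that is bounded on compact sets of initial states. We may assume that it starts there, so (7) holds. Implicit constants in this proof do not depend on the trajectory or on time.

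Set $z=(\theta-\theta_f,Z)$ and $v=\dot\theta$, and define

$$
q_Y=v^TYv,\qquad q_H=v^T(\mathcal DH)v,\qquad I_Y=\int_0^Tq_Y\,dt,\qquad I_H=\int_0^Tq_H\,dt.
$$

We first show that

$$
\int_0^\infty\|v\|^2dt=O(\|z(0)\|^2).\tag{11}
$$

The energy $V=\varepsilon(f-\min f)+\frac12p^TY^{-1}p$ is nonnegative and is $O(\|z\|^2)$. By (7),

$$
\dot V=\varepsilon\nabla f^Tv+v^T\dot p-\tfrac12v^T\dot Yv=\Big(\frac\rho2-1\Big)q_Y-\frac\rho2q_H.
$$

If $\rho\le2$, this proves (11), because $q_H\ge\|v\|^2$. If $\rho>2$, it gives

$$
I_H^{1/2}\le\frac m\rho I_Y^{1/2}+O(\|z(0)\|).\tag{12}
$$

We next bound $I_Y$ in terms of $I_H$. The gradient error $d=\nabla f-Z$ satisfies $\dot d=Hv-d$, so

$$
d(t)=e^{-t}d(0)+\int_0^te^{-u}H(t-u)v(t-u)\,du.\tag{13}
$$

Put $k_t(u)=v(t)^T\mathcal DH(t-u)v(t)$. The Cauchy–Schwarz inequality and (3) give

$$
d(t)^Tv(t)\le e^{-t}\|d(0)\|\|v(t)\|+\nu\int_0^te^{-u}\sqrt{k_t(u)\,q_H(t-u)}\,du.\tag{14}
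$$

By (10) and (B1), respectively,

$$
\int_0^t\rho e^{-\rho u}k_t(u)\,du\le q_Y(t),\qquad k_t(u)\le\bar\kappa\,q_Y(t).
$$

We use the first bound for the recent past and the second for the distant past. Let $u_0=\rho^{-1}\log\bar\kappa$, and define

$$
w(u)=\begin{cases}\rho e^{-\rho u},&u\le u_0,\\ (m/\bar\kappa)\,e^{u_0-u},&u>u_0.\end{cases}
$$

Then

$$
\int_0^tw(u)k_t(u)\,du\le(1+m)q_Y(t),\qquad
\int_0^\infty\frac{e^{-2u}}{w(u)}\,du\le\bar\kappa^{1-2/\rho}\Big(\frac1{m^2}+\frac1m\Big).
$$

Apply Cauchy–Schwarz in (14) with weight $w$. Then integrate over $t$, and apply Cauchy–Schwarz again together with Fubini's theorem. This yields

$$
\int_0^Td^Tv\,dt\le O(\|z(0)\|)I_Y^{1/2}+\nu\,\bar\kappa^{1/2-1/\rho}\,\frac{1+m}{m}\,I_Y^{1/2}I_H^{1/2}.\tag{15}
$$

Also, $q_Y=\varepsilon d^Tv-\varepsilon\frac{d}{dt}f(\theta)$. Integrating this identity and using (12) and (15), we obtain

$$
I_Y\le O(\|z(0)\|^2)+O(\|z(0)\|)I_Y^{1/2}+\alpha I_Y.
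$$

Since $\alpha<1$ and $T$ is arbitrary, (11) follows.

We finish with an argument of Datko [1972]. We have $\|Z\|=O(\|v\|)$ and $\|\theta-\theta_f\|\le\|\nabla f\|\le\|Z\|+\|d\|$. Thus (11), (13), and Young's convolution inequality give $\int_0^\infty\|z\|^2dt=O(\|z(0)\|^2)$. The same bound holds from every later starting time. Since $\|\dot z\|=O(\|z\|)$, it follows that $\|z(t)\|^2=O(\|z(u)\|^2)$ for $u\le t$. Integrating over $u\in[0,t]$ gives $t\|z(t)\|^2=O(\|z(0)\|^2)$. Uniform convergence of $Y$ now follows from (10). □

PROOF OF THEOREM 4.1. Take $f=J_\beta$. Then $F_n\to F$ uniformly on compact sets. By (8), for any fixed $Q'$ and $\zeta$, condition (9) almost surely holds for all large $n$.

(i) The sequences $Z(n)$ and $Y(n)$ are almost surely bounded. To see this, add to each the corresponding component of the vanishing tail $\sum_{j\ge n}c(j)\xi(j)$. For large $n$, each update of the modified sequence is a convex combination of its previous value and a bounded quantity.

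Hence almost every path lies in some closed ball $Q$ of integer radius. Given $r>0$, Proposition A.3 provides $T$ such that $\|\Phi_t(s)-s^*\|\le r$ for all $s\in Q$ and $t\ge T$. For large $k$, choose $n$ with $T\le t_k-t_n\le T+1$. If $\Gamma$ acts finitely often, Lemma A.1 gives $\|s(k)-s^*\|\le2r$ for all large $k$. Now let $r\downarrow0$ along a sequence.

(ii) Let $Q$ be a closed ball of positive radius, centered at $s^*$, that contains the initial state. It is trapping by Proposition A.3. Take $C$ large enough for Lemma A.2 to apply with $r_0=1$. By (8), the probability that $\Gamma$ ever acts tends to zero as $n_0\to\infty$, and (i) gives the first claim.

With resets, (8) remains valid. Once (9) holds, a reset puts the state in $Q$, and Lemma A.2 excludes further resets. There are therefore finitely many resets, and the proof of (i) applies. □

### A.3 The Lower Bound

We now take $f=J$ from (6). In this subsection, the constants in $O(\cdot)$, $\lesssim$, and $\asymp$ depend only on $\rho$, and *not on $M$*. We first choose $M$ large, and then $\gamma$ large. The symbol $o(\cdot)$ refers to $\gamma\to\infty$ with $M$ fixed, uniformly over the trajectories considered. By (5),

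$$
\frac{(\varepsilon\ell)^\rho}{K}=M^{2\rho-2},\qquad \varepsilon\ell\to\infty,\qquad \varepsilon W\log\ell\to0,\qquad \frac{\ell W}{K}\to0.\tag{16}
$$

**LEMMA A.4.** *$I\preceq\nabla^2J\preceq\frac32KI$, and both $J$ and $J_\beta$ are minimized at the origin.*

PROOF. With $g=(\chi'(x),-\ell)^T$,

$$
\nabla^2G=K\omega''e_2e_2^T+\psi''gg^T+\psi'\chi''e_1e_1^T.
$$

The first two terms are positive semidefinite, so the choice of $\mu$ gives the lower bound. Opposite walls are never active together. The four walls therefore contribute at most $KI$, and the other terms contribute $O(\ell^2)I=O(K/M)I$. Finally, $J$ and $J_\beta$ are strictly convex and invariant under $R$. □

Write $\theta=(x,y)$, and put $v_-=(\rho-1)/25$ and $v_+=2(\rho-1)$. Let $Q_0$ be the compact set of states satisfying

$$
\begin{gathered}
-0.8\le x\le-0.6,\qquad |y+1|\le W/K,\qquad M\le p_1\le M^3,\qquad |p_2|\le1,\\
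v_-\le p_1/Y_{11}\le v_+,\qquad K/2\le Y_{22}\le2K,\qquad |Y_{12}|\le\ell.
\end{gathered}\tag{17}
$$

For the Jacobi variants, $Y_{12}=0$ throughout, and all the estimates below remain valid.

On $Q_0$, we have $Y_{11},Y_{22}\in(1,2K]$ and $(Y_{11}-1)(Y_{22}-1)\ge\ell^2$. By (10) and Lemma A.4, trajectories from $Q_0$ therefore satisfy $Y\succeq I$, and $Y_{11},Y_{22}<2K$ for $t>0$. In particular, (7) applies. With $\sigma=Y_{12}/Y_{22}$ and $S=Y_{11}-\sigma Y_{12}$, it gives

$$
\dot x=\frac{p_1-\sigma p_2}{S},\qquad \dot y=\frac{p_2}{Y_{22}}-\sigma\dot x.\tag{18}
$$

The next three lemmas follow a trajectory over the ramp, into the right wall, and up the right side.

**LEMMA A.5.** *A trajectory from $Q_0$ stays in $\Omega_1=[-0.9,1]\times[-1-1/\ell,-1+1/\ell]$ until it reaches $x=1$. At that time, $\dot x>0$ and*

$$
|y+1|\le\frac1{2\ell},\quad M\lesssim p_1\le2M^3,\quad p_2\asymp\varepsilon\ell,\quad Y_{22}\asymp K,\quad Y_{12}=O(\ell).\tag{19}
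$$

PROOF. On $\Omega_1$, the terms $j=1,2,3$ of (6) vanish. Consequently,

$$
\partial_1J=O(1),\quad\partial_{11}J=O(1),\quad\partial_{12}J=O(\ell),\quad
\ell\,\psi'\big(\chi(x)-\ell(y+1)\big)\le-\partial_2J\lesssim\ell.
$$

Consider times $t\le4/v_-$ up to the exit from $\Omega_1$. By (7), $p_2=O(\varepsilon\ell)$, $Y_{22}\asymp K$, and $Y_{12}=O(\ell)$. Thus

$$
\sigma=O\big(1/(M\ell)\big),\qquad \sigma p_2=O(\varepsilon),\qquad \sigma Y_{12}=O(1/M).\tag{20}
$$

Since $p_1(0)\ge M$ and $Y_{11}(0)\ge M/v_+$, equation (18) gives

$$
\dot x=\frac{p_1(0)e^{-t}+O(\varepsilon)}{Y_{11}(0)e^{-\rho t}+O(1)}
=\frac{p_1(0)}{Y_{11}(0)}\,e^{(\rho-1)t}\big(1+O(1/M)\big).
$$

Hence $v_-/2\le\dot x\lesssim1$. By (18) and (20), $\ell|\dot y|=O(1/M)$. Initially $\ell|y+1|=o(1)$, so $\ell|y+1|\le1/2$ throughout. The trajectory therefore exits through $x=1$, by time $3.6/v_-$.

The trajectory spends time $\gtrsim1$ in $|x|\le1/4$, where $-\partial_2J\ge\ell$. Elsewhere in $\Omega_1$, $-\partial_2J\ge0$. Since $|p_2(0)|\le1$ and $\varepsilon\ell\to\infty$, we get $p_2\gtrsim\varepsilon\ell$ at the exit. The bounds on $p_1$ follow from $p_1(t)=p_1(0)e^{-t}+O(\varepsilon)$. □

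Restart the clock at this exit, so that (19) holds at $t=0$. Define

$$
\Omega_2=[1,1+W/K]\times[-1-1/\ell,-0.7],\qquad T=\log\frac{p_2(0)}{2M},\qquad D=K(x-1).
$$

Then $T\to\infty$ and $T\le\log\ell$. Let $\tau\in(0,T]$ be the largest time such that $\theta$ remains in $\Omega_2$ on $[0,\tau]$.

All four ramps vanish on $\Omega_2$. There, $\nabla J=O(W)$ and

$$
\partial_{12}J=0,\qquad\partial_{11}J=\mu+K\omega''(D),\qquad\partial_{22}J=\mu+K\omega''\big(-K(y+1)\big).\tag{21}
$$

On $[0,\tau]$, we therefore have

$$
p(t)=e^{-t}p(0)+O(\varepsilon W),\qquad Y_{12}(t)=e^{-\rho t}Y_{12}(0),\qquad Y_{22}(t)\ge e^{-\rho t}Y_{22}(0).\tag{22}
$$

In particular, $|\sigma(t)|\le|\sigma(0)|$, and (20) continues to hold. Since $Y_{11}\ge1$, it follows that $Y_{11}/2\le S\le2K$.

**LEMMA A.6.** *We have $\tau>1$. On $[1,\tau]$,*

$$
1<D<W-1,\qquad 3K/4<Y_{11}<2K,\qquad \dot x=O(M^3/K).
$$

PROOF. By (18), (20), and (22),

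$$
\dot D=\frac KS\big(e^{-t}p_1(0)+O(\varepsilon W)\big).\tag{23}
$$

For $t\le\min(1,\tau)$, this gives $M\lesssim\dot D\lesssim M^3K/Y_{11}$. So $D$ increases. Unless $\tau$ comes first, it reaches $1$ at a time $t'\le1/4$ and exceeds $2$ by time $1$. From $t'$ onward, while $D\in[1,W-1]$, equation (21) implies

$$
Y_{11}(t)\ge\max\big\{1,\;K(1-e^{-\rho(t-t')})\big\}.\tag{24}
$$

Integrating the upper bound on $\dot D$ gives $D=O(M^3\log K)=o(W)$. Thus $D$ cannot reach $W-1$ by time $\min(1,\tau)$. During the same interval, (18) gives

$$
|y(t)-y(0)|\le O(\varepsilon\ell/K)+|\sigma(0)|\,W/K=o(1/\ell).
$$

No exit from $\Omega_2$ is possible by time $1$, so $\tau>1$.

For $t\ge1$, while $D\in[1,W-1]$, inequality (24) gives $Y_{11}\ge K(1-e^{-3/2})>3K/4$. Then (23) yields

$$
-O(\varepsilon W)\le\dot D\le O(M^3e^{-t}+\varepsilon W).
$$

Since $\varepsilon WT\to0$, the value of $D$ stays between $2-o(1)$ and $o(W)$. These estimates therefore hold on all of $[1,\tau]$. □

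Let $R$ act on states by $(\theta,p,Y)\mapsto(R\theta,Rp,RYR^T)$.

**LEMMA A.7.** *At time $\tau$, the state lies in the interior of $RQ_0$.*

PROOF. Put $\bar p(t)=p_2(0)e^{-t}$, which is at least $2M$ on $[0,T]$. By (22), $p_2=(1+o(1))\bar p$. On $[1,\tau]$, Lemma A.6 and (20) give $\sigma\dot x=o(1/K)$, whereas $\bar p/Y_{22}\ge M/K$. Hence

$$
\dot y=(1+o(1))\,\bar p/Y_{22}>0\qquad\text{on }[1,\tau].\tag{25}
$$

The function $U(t)=e^{\rho t}Y_{22}(t)$ is nondecreasing, and $U(1)\asymp K$. Define

$$
\phi(t)=\frac{p_2(0)\,e^{(\rho-1)t}}{U(1)}.
$$

Then $\phi(1)=o(1/\ell)$. By (16) and (19),

$$
\bar p(t)^{\rho-1}\phi(t)=\frac{p_2(0)^\rho}{U(1)}\asymp M^{2\rho-2}.\tag{26}
$$

We claim that $U<2U(1)$ on $[1,\tau]$. As long as $U\le2U(1)$, both $\dot y$ and $p_2/Y_{22}$ lie in $[\phi/3,2\phi]$. Integration gives

$$
\frac{\rho-1}{2}\big(y(t)-y(1)\big)\le\phi(t)\le3(\rho-1)\big(y(t)-y(1)\big)+\phi(1).\tag{27}
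$$

Thus $\phi\lesssim1$, and (26) gives $\bar p\gtrsim M^2$. At times when $y\le-1$, we have the stronger bounds $\phi\lesssim1/\ell$ and $\bar p\gtrsim\ell^{1/(\rho-1)}$.

By (7) and (25),

$$
\frac{d}{dt}\log U=\rho\,\frac{\partial_{22}J}{Y_{22}}\le2\rho\,\frac{\partial_{22}J}{\bar p}\,\dot y.
$$

The wall term of $\partial_{22}J$ in (21) vanishes for $y>-1$, and its integral in $y$ is at most $W$. Therefore

$$
\log\frac{U(t)}{U(1)}\lesssim W\ell^{-1/(\rho-1)}+M^{-2}.
$$

For large $M$ and $\gamma$, the left side is less than $\log2$. This proves the claim.

It follows that $\bar p(\tau)\gtrsim M^2$. Since $\bar p(T)=2M$, we have $\tau<T$. By Lemma A.6 and (25), the exit from $\Omega_2$ must be through $y(\tau)=-0.7$. Then $y(\tau)-y(1)=0.3+o(1)$, and (27) gives

$$
0.05-o(1)\le\frac{p_2(\tau)}{(\rho-1)Y_{22}(\tau)}\le1.8+o(1).
$$

So $v_-<p_2/Y_{22}<v_+$ at time $\tau$. Also $\phi(\tau)\asymp1$, so (26) gives $p_2(\tau)\asymp M^2$, and hence $M<p_2(\tau)<M^3$.

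Next, $e^{-\tau}\asymp M^2/(\varepsilon\ell)\to0$. By (22), $|p_1(\tau)|<1$ and $|Y_{12}(\tau)|<\ell$. Lemma A.6 gives $|x-1|<W/K$ and $K/2<Y_{11}<2K$. Since $R^{-1}(x,y)=(y,-x)$, the rotated state satisfies every inequality in (17) strictly. □

**PROPOSITION A.8.** *The set $Q=\bigcup_{j=0}^3R^jQ_0$ is trapping for (2) with $f=J$. Every trajectory from $Q$ satisfies $Y\succeq I$ and $1-1/\ell\le\|\theta\|_\infty\le1+1/\ell$ for all time.*

PROOF. The system (7) commutes with $R$, in both the full and Jacobi cases. Apply Lemmas A.5–A.7 repeatedly. Each passage takes time greater than $1$, and during it $\theta$ stays in a rotated copy of $\Omega_1\cup\Omega_2$. □

PROOF OF THEOREM 4.2. By Lemma A.4 and (5), $J$ satisfies (B1) with $\kappa=2K=k_\rho\gamma^{2\rho/(\rho-2)}$.

(i) Apply Lemma A.2 to $Q$, with $f=J$ and $r_0=1/4$. States in $Q'$ have $\theta\in[-2,2]^2$, $\|\theta\|\ge1/2$, and $P(Y)=Y$. As $\beta\to0$, the first two derivatives of $J_\beta$ converge to those of $J$, uniformly on compact sets. Thus the last two conditions in (9) hold for all $\beta$ below some $\beta_0$ and all large $n$. By (8), the first holds with probability tending to one. This proves (i) for the open set $\operatorname{int}Q$.

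(ii) By (8) and the proof of (i), it suffices to show that $\Pr(s(n)\in\operatorname{int}Q)>0$ for arbitrarily large $n$. The inputs $(\eta,h^+,h^-)$ have a positive conditional density on $\mathbb R^2\times(0,\infty)^2$, and the update is continuous in the state and the inputs. We therefore need only find deterministic inputs, with $h^\pm\ge0$, that reach $\operatorname{int}Q$ at arbitrarily late times.

Taking $h^-=0$, either algorithm can produce any pair $(\hat g,\mathcal D\hat H)=h\,u(\eta)$ with $h\ge0$, where

$$
u(\eta)=\big(\eta/\beta,\ \mathcal D(\eta\eta^T-I)/\beta^2\big).
$$

A nonzero linear functional of $u(\eta)$ is a nonzero polynomial with Gaussian mean zero, so it takes both signs. Consequently, there are finitely many vectors $u(\eta_1),\dots,u(\eta_q)$ whose nonnegative combinations fill the space of pairs $\Xi=(Z,Y)$.

Use these perturbations in a block of $q$ steps starting at $n$. By (1) and (B4),

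$$
\Xi(n+q)=A_n\Xi(n)+\sum_{i=1}^qc(n+i-1)\,h_i\,B_{n,i}\,u(\eta_i).
$$

As $n\to\infty$, the linear maps $A_n$ tend to the identity, and each $B_{n,i}$ tends to the invertible map $(Z,Y)\mapsto(Z,\rho Y)$. Positive spanning is preserved under invertible maps and small perturbations. So, for large $n$, a choice of $h_i\ge0$ reaches any target $\Xi'$ at the end of the block. For bounded $\Xi(n)$ and $\Xi'$, the intermediate values can be kept within a constant times $\|\Xi(n)-\Xi'\|$ of $\Xi'$, up to an error that vanishes as $n\to\infty$.

Fix $(\theta^\circ,\Xi^\circ)\in\operatorname{int}Q$, and choose the inputs as follows.

1. Use zero cost samples until a late index $n$. This keeps $\Xi$ bounded. Write $\theta'=\theta(n)\in C$.
2. Use successive blocks with target $(\theta'-\theta^\circ,I)$ until the sum of the $a(j)$ over these blocks first exceeds $1$.
3. Use one block with target $\Xi^\circ$.

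During stage 2, the parameter follows the segment from $\theta'$ to $\theta^\circ$, with total error tending to zero as $n\to\infty$. Indeed, the first block moves it by a vanishing amount, and afterward $P(Y)^{-1}Z$ is uniformly close to $\theta'-\theta^\circ$. The projection does not increase the error, because it is nonexpansive and the segment lies in $C$. Stage 3 also moves the parameter by a vanishing amount. For large $n$, the final state therefore lies in $\operatorname{int}Q$. □

PROOF OF COROLLARY 4.3. Proposition A.3 gives the case $\rho\le2$ and the upper bound. For $\rho>2$ and large $\kappa$, apply Proposition A.8 with $\gamma=(\kappa/k_\rho)^{1/2-1/\rho}$. □
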